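# Larger-Group Privacy When Nobody Holds the Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitzsimons showed that a curator who is allowed relative error $r$ can give each member of a group of size $n$ a zero-concentrated differential privacy (zCDP) budget of order $n^{-2}$. The noise that achieves this is proportional to the secret count. We ask what survives when nobody knows that count. Each person prepares one randomized report, and the analyst sees either the sum of the reports or their shuffled messages.

The two aggregators behave differently. For shuffling, the optimal budget has order $1/n$, however many messages are allowed. We determine its leading coefficient for every $0<r<1$ in terms of a non-private binomial estimation problem. The coefficient lies within $2^{-1/r}$ of $\frac14\log(1/r)$. For summation, three numbers per person give the inverse-square rate, and a larger constant number comes arbitrarily close to Fitzsimons's small-error coefficient $1/\pi$. For counts up to $N$, the inverse-square rate costs $O(\log N)$ bits per report under summation, but requires $\Omega(N^2)$ dummy messages under shuffling.

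## 1. The problem, two aggregators, and the main result

Pujol and Desfontaines [1] asked for a histogram mechanism whose privacy budget $v(n)$ improves with the size $n$ of the affected group. Fitzsimons [2] proved that the optimal rate under expected relative error is $n^{-2}$. His mechanism multiplies a shifted count by a lognormal factor, so it presupposes a party who holds the exact count.

Such a party is usually removed by splitting a publicly calibrated noise among the participants [3]. Here the calibration is the secret, and independent shares of finite variance produce noise of order only $\sqrt n$. Can a group earn its stronger guarantee without anyone knowing how large it is?

We answer this for secure summation and for multi-message shuffling [4]. The answer for shuffling involves a *silence threshold* $p_\star(r)$. It is the supremum of the probabilities with which people can independently drop out while the number remaining still determines $n$ to relative error $r$. Section 2 gives the formal definitions.

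**Theorem 1.1 (Optimal rates without a curator).** Fix $0<r<1$.

1. Over all accurate shuffle protocols and their budgets,
$$
\inf\,\liminf_{n\to\infty} n\,v(n)=\inf\,\limsup_{n\to\infty} n\,v(n)=\frac14\log\frac1{p_\star(r)}>0.
$$
This value lies between $\frac14\log(1/r)-2^{-1/r}$ and $\frac14\log(1/r)$.

2. An accurate summation protocol in $\mathbb R^3$ has $v(n)=O(r^{-2}n^{-2})$. For each $\eta>0$, there are accurate protocols in a dimension independent of $r$ whose budgets satisfy
$$
\lim_{r\downarrow0}\lim_{n\to\infty}r^2n^2v_r(n)\le\frac1\pi+\eta .
$$

3. Suppose $r\le1/4$ and only counts $n\le N$ matter. Modular summation achieves $v(n)=O(r^{-2}n^{-2})$ with $O(\log(N/r))$ bits per report. Every accurate shuffle protocol with $\mu$ expected dummy messages has
$$
v(n)\ge\frac{\log2}{4(n+2\mu)}.
$$

*Proof.* Part 1 combines Theorems 4.1 and 5.2 with Lemma 2.3. Part 2 is Corollary 3.3. Part 3 combines Propositions 3.4 and 5.3. ∎

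> **Why the aggregators differ.** Summands can cancel, but messages cannot. The emptiest possible shuffle therefore certifies that everyone was silent. If each person is silent with probability $p$, this event has probability of order $p^n$ and privacy loss $\log(1/p)$. Rényi order $2n$ detects it and forces a budget of about $\log(1/p)/(4n)$.

Most of the work lies in showing that this one event is the only obstruction to leading order.

### 1.1 Contributions and earlier work

Table 1 lists what is borrowed and what is added. We know of no earlier treatment of count-dependent budgets for shuffling.

| Ingredient | Source | Role here |
|---|---|---|
| Privacy and utility targets | Pujol–Desfontaines [1]; Fitzsimons [2] | We keep both targets and impose privacy on the aggregator's entire output. |
| Privacy of Cauchy sketches | Mir et al. [5] and Wang–Pinelis–Song [6] bound the density ratio under a change of scale. | Their bound already yields the exponent for summation, with $O(r^{-2})$ centered coordinates and pure loss $O(1/(r^2n))$. A drift improves this to three coordinates and $O(1/(rn))$. We also obtain the coefficient $1/\pi$. |
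| Generating-function tests | Ghazi et al. [7] use them against pure shuffle protocols. | We apply them at finite Rényi orders. |
| Downsampling and phantom records | Smith–Song–Thakurta [8]; Dickens–Thaler–Ting [9] | We use both devices in the shuffle protocol. |
| One-sided stable laws | Kanter's representation [10]; Li's skewed sketches [11] | We reduce the shuffled view to one gamma variable and bound all Rényi orders. |

*Table 1. Inherited ingredients and their use.*

Nonnegative count noise is known to have a boundary obstruction; see Feldman, McMillan and Talwar [12] for a recent account. Bojko, Grining and Klonowski [13] show that the privacy of a Morris counter improves with the count, but their guarantee has $\delta>0$.

When a known set of participants all send messages, a shuffler can simulate modular summation [14], even for pure privacy [15]. Theorem 1.1 shows that this equivalence breaks down when the number of participants is itself the secret.

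### 1.2 Scope

Protocols have one round and private coins, and members of a group use the same randomizer. As in [2], adjacency adds or removes a person, and every Rényi order counts. An absent person sends nothing. The shuffle lower bound uses exponentially rare events, so it makes no claim about approximate privacy with fixed $\delta$.

## 2. The formal model and the silence threshold

It suffices to treat one group. For disjoint groups, run independent copies on separate coordinates or message labels. Conversely, a histogram protocol restricts to one group when the others are empty. Logarithms are natural.

**Definition 2.1 (Protocols).** A protocol specifies the law of a report $X$, the law of a mask $B$, and a decoder. None of these depends on the count. At count $n$, the analyst sees only
$$
B+X_1+\dots+X_n,
$$
where the terms are independent. Write $P_n$ for the law of this view.

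- In a *summation protocol*, the terms lie in $\mathbb R^d$, or in a finite abelian group in the modular version.
- In a *shuffle protocol*, the terms are finite multisets of messages and $+$ is multiset union. The elements of $B$ are the *dummy messages*.

The protocol is *accurate* if its decoded estimate satisfies
$$
\mathbb E_n|\hat x-n|<r\max\{n,1\}\qquad(n\ge0).
$$
A *budget* is a finite nonincreasing function $v$ such that
$$
\max\{D_\alpha(P_{n-1}\|P_n),\,D_\alpha(P_n\|P_{n-1})\}\le\alpha v(n)\qquad(n\ge1,\ \alpha>1).
$$

We use data processing and three standard facts [16]. Budgets of independent coordinates add. A log-likelihood ratio bounded by $\varepsilon$ in absolute value gives budget $\varepsilon^2/2$. A chain of $a$ steps of budget $\rho$ has budget $a^2\rho$; see also [2, Lemma 6.1].

**Definition 2.2 (Silence threshold).** Let $J_n\sim\mathrm{Bin}(n,1-p)$. Call $p\in(0,1]$ *tolerable* if some $g:\mathbb Z_{\ge0}\to\mathbb R$ satisfies
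$$
\mathcal R_n(g):=\frac{\mathbb E|g(J_n)-n|}{\max\{n,1\}}<r\qquad\text{for all }n\ge0.
$$
Let $p_\star(r)$ be the supremum of the tolerable values.

**Lemma 2.3 (Location of the threshold).** For $0<r<1$, we have $p_\star(r)<1$ and
$$
r\le p_\star(r)\le r\,(1+3\cdot2^{-1/r}).
$$

*Proof.* The estimator $g(j)=j$ shows that every $p<r$ is tolerable.

Now let $p$ be tolerable. Count zero gives $|g(0)|<r$. The event $J_n=0$ then gives $p^n(n-r)<rn$ for $n\ge1$. Any fixed $n>r/(1-r)$ bounds $p$ away from one, and $n=1$ gives $1/p>1/r-1$.

Draw $n$ from the Poisson law of mean $\lambda=(\log2)/p$. The number $n-J_n$ of silent people is then Poisson with mean $\log 2$ and independent of $J_n$. Zero is a median of this law, so every estimator has average error at least $\log2=\lambda p$. Hence
$$
\lambda p<r\,\mathbb E\max\{n,1\}=r(\lambda+e^{-\lambda}).
$$
It follows that $p/r<1+p\,2^{-1/p}/\log2<1+3\cdot2^{-1/r}$. ∎

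## 3. Feasibility for summation via drifted Cauchy shares

Fix $0<r_0<r$ and $c>0$. Let $C$ be a vector of $d$ independent standard Cauchy variables. Let $T$ be a linear combination of order statistics with weights summing to one, and assume $0<m_T:=\mathbb E|T(C)|<\infty$. Put
$$
\gamma=\frac{r_0}{(1+c)\,m_T}.
$$
A report is distributed as $\mathbf 1+\gamma C$, and the mask as $c(\mathbf 1+\gamma C)$. The decoder applies $T$ and subtracts $c$.

**Theorem 3.1 (Closed-form budget).** This protocol is accurate. With
$$
\chi_n=\frac{1+\gamma^{-2}}{4(n+c)(n-1+c)},
$$
it has budget $v(n)=d\log(1+\chi_n)$ and pure privacy loss at most $2d\sqrt{\chi_n}$.

### 3.1 Divergence between Cauchy laws

The Legendre expression in the next proof is known; see Verdú [17].

**Lemma 3.2.** Let $f_1,f_2$ be Cauchy densities with locations $x_1,x_2$ and scales $\gamma_1,\gamma_2$. Set
$$
\chi=\frac{(x_1-x_2)^2+(\gamma_1-\gamma_2)^2}{4\gamma_1\gamma_2}.
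$$
Then $|\log(f_1/f_2)|\le2\sqrt\chi$, and $D_\alpha(f_1\|f_2)\le\alpha\log(1+\chi)$ for all $\alpha>1$.

*Proof.* Under $f_1$, write $x=x_1+\gamma_1\tan\theta$ with $\theta$ uniform on $(-\pi/2,\pi/2)$. Then
$$
\frac{f_1(x)}{f_2(x)}=\frac{\gamma_2^2\cos^2\theta+\bigl((x_1-x_2)\cos\theta+\gamma_1\sin\theta\bigr)^2}{\gamma_1\gamma_2}.
$$
This quadratic form in $(\cos\theta,\sin\theta)$ has determinant one and trace $2z$, where $z=1+2\chi$. It therefore equals $z+\sqrt{z^2-1}\cos(2\theta-\theta_0)$ for some $\theta_0$. Its logarithm has absolute value at most $\operatorname{arccosh}z\le2\sqrt\chi$.

By Laplace's integral, $F(z)=\mathbb E_{f_1}(f_1/f_2)^{\alpha-1}$ is the Legendre function of degree $\alpha-1$. It is smooth and positive on $[1,\infty)$, with $F(1)=1$ and $((z^2-1)F')'=\alpha(\alpha-1)F$. Thus $u=F'/F$ satisfies
$$
\bigl((z^2-1)u\bigr)'=\alpha(\alpha-1)-(z^2-1)u^2\le\alpha(\alpha-1).
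$$
Integrating from one gives $u\le\alpha(\alpha-1)/(z+1)$. Integrating again gives $\log F\le\alpha(\alpha-1)\log(1+\chi)$. ∎

*Proof of Theorem 3.1.* Locations and scales of independent Cauchy variables add, so the view is distributed as $(n+c)(\mathbf 1+\gamma C)$. The expected error is
$$
(n+c)\gamma m_T=\frac{r_0(n+c)}{1+c}<r\max\{n,1\}.
$$
For privacy, apply Lemma 3.2 to each coordinate. ∎

### 3.2 Recovering the coefficient $1/\pi$

**Corollary 3.3.** Part 2 of Theorem 1.1 holds.

*Proof.* For three coordinates, $\Pr(\operatorname{med}_i|C_i|>t)\le3(2/(\pi t))^2$. Hence
$$
\mathbb E|\operatorname{med}_iC_i|\le\mathbb E\operatorname{med}_i|C_i|\le2\sqrt{12}/\pi<3. \tag{1}
$$
Taking $T$ to be the median, $c=1$ and $r_0=r/2$ proves the first claim.

For fixed $d$ and $T$, the choices $c=r$ and $r_0=r(1-r)$ give the iterated limit $dm_T^2/4$. It remains to make $dm_T^2$ approach $4/\pi$. We use the classical efficient weighting of sample quantiles [18].

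Fix $k\ge2$ and define
$$
f_i=\frac{\sin^2(\pi i/k)}\pi,\qquad \Delta_i=f_i-f_{i-1},\qquad D=\sum_{i=1}^k\Delta_i^2.
$$
Here $f_i$ is the standard Cauchy density at its $i/k$ quantile. Take $d=kl-1$. For $1\le i<k$, give the order statistic of rank $il$ the weight $f_i(\Delta_i-\Delta_{i+1})/D$. These weights are symmetric, and summation by parts shows that they sum to one.

Let $l\to\infty$, and let $\mathbb B$ be a Brownian bridge. The joint central limit theorem for sample quantiles gives
$$
\sqrt d\,T(C)\Rightarrow\frac1D\sum_{i=1}^k\Delta_i\Bigl(\mathbb B\bigl(\tfrac ik\bigr)-\mathbb B\bigl(\tfrac{i-1}k\bigr)\Bigr)\sim\mathcal N\Bigl(0,\frac1{kD}\Bigr),
$$
where the variance uses $\sum_i\Delta_i=0$.

Absolute first moments converge too. The order statistic of rank $il$ is $-\cot\pi U$ with $U\sim\mathrm{Beta}(il,(k-i)l)$, and
$$
|\cot\pi U-\cot(\pi i/k)|=O_k\!\left(\frac{|U-i/k|}{U(1-U)}\right).
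$$
The beta moments give $\mathbb E(U-i/k)^4=O(d^{-2})$ and $\mathbb E(U(1-U))^{-4}=O_k(1)$. By Cauchy–Schwarz, $\sqrt d\,T(C)$ is bounded in $L^2$ for large $l$.

Therefore $dm_T^2\to2/(\pi kD)$. Finally, $kD\to\int_0^1\sin^2(2\pi u)\,du=1/2$ as $k\to\infty$. ∎

### 3.3 Finite precision

**Proposition 3.4.** For counts $n\le N$, an accurate modular summation protocol has $v(n)=O(r^{-2}n^{-2})$. Each report and the mask use $O(1+\log(N/r))$ bits.

*Proof.* Put $\gamma=r/24$, $h=1/\lceil\max\{N^2,12/r\}\rceil$ and $H=4(N+1)$. Each report, and the mask, consists of three independent Cauchy variables of location $1$ and scale $\gamma$, rounded to the nearest point of $h\mathbb Z$. Addition is modulo $H$. This gives the stated length.

For privacy, consider one coordinate before modular reduction. Let $f$ be the density of an unrounded share $X_i$, and let $X_i'$ be its rounding. The sum of $m$ rounded shares has mass function
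$$
\pi_m(y)=\mathbb E\int_{-h/2}^{h/2}f\Bigl(y+u-\sum_{i<m}X_i'\Bigr)du\qquad(y\in h\mathbb Z),
$$
whereas $f^{*m}(y)=\mathbb Ef(y-\sum_{i<m}X_i)$. The arguments differ by at most $mh/2$, and $\log f$ is $(1/\gamma)$-Lipschitz. So $\pi_m$ and $hf^{*m}$ agree within a factor $e^{mh/(2\gamma)}$. For $1\le n\le N$, Lemma 3.2 now gives
$$
\Bigl|\log\frac{\pi_{n+1}}{\pi_n}\Bigr|\le\frac{\sqrt2}{\gamma n}+\frac{(2n+1)h}{2\gamma}\le\frac3{\gamma n}.
$$
This proves the budget.

To decode, take representatives in $[-H/2,H/2)$, compute their median, and subtract one. If reduction changes a coordinate, its distance from $n+1$ was at least $H/4$ and becomes at most $3H/4$. Reduction thus at most triples each error. By (1), the expected error is less than $3(n+1)(3\gamma+h/2)\le r\max\{n,1\}$. ∎

## 4. Feasibility for shuffling via one-sided stable reports

Fix a tolerable $p$, and put $q=1-p$ and $L=\log(1/p)$. The remaining parameters are $\beta,c\in(0,1)$, an odd number $K$ of colors, and an intensity $\tau>0$.

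Let $S$ be the positive stable variable with $\mathbb Ee^{-tS}=e^{-t^\beta}$. It has a positive density on $(0,\infty)$ and finite moments of all positive orders below $\beta$. Every draw in the following protocol is independent.

1. Each person is silent with probability $p$.
2. For each color, each remaining person draws $S$ and sends $\mathrm{Poisson}(\tau S)$ tokens of that color.
3. For each color, the mask draws $S$ and contains $\mathrm{Poisson}(\tau c^{1/\beta}S)$ tokens of that color.

Let $J_n\sim\mathrm{Bin}(n,q)$ be the number of people in step 2. Given $J_n=j$, stability shows that the color totals are independent with
$$
Y_i\sim\mathrm{Poisson}\bigl(\tau(j+c)^{1/\beta}S_i\bigr),\qquad i=1,\dots,K. \tag{2}
$$

**Theorem 4.1 (An asymptotically optimal shuffle protocol).** For every $0<b<1$, the parameters can be chosen so that the protocol is accurate and has a budget
$$
v(n)\le\frac{L}{4b^2n}+O(n^{-2}).
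$$
At orders $1<\alpha\le b^2n$, both divergences are at most $\alpha\cdot O(n^{-2})$. The implied constants do not depend on $n$ or $\alpha$.

We fix $\beta$ first. Write $\phi(t)=p+qe^{-t}$, so that $\mathbb Ee^{-tJ_n}=\phi(t)^n$. Choose $t_0>0$ with $\phi(t_0)<p^b$, and then $\delta\in(0,1)$ with $e^{\delta t_0}\phi(t_0)\le p^b$. Markov's inequality gives
$$
\Pr(J_n<\delta n)\le p^{bn}. \tag{3}
$$
Put $\kappa=1/(1-\beta)$, and take $\beta$ so small that
$$
\theta:=b\kappa\delta^{1-\kappa}<1. \tag{4}
$$
Section 4.1 chooses $c,K,\tau$ for accuracy. The privacy proof in Section 4.2 works for any such choice.

### 4.1 Utility

We first improve the estimator $g$ from Definition 2.2 so that it is Lipschitz and has uniform slack.

The linear estimator $g_{\rm lin}(j)=j/q$ has $\mathcal R_n(g_{\rm lin})\le\sqrt{p/(qn)}$ for $n\ge1$. This is at most $r/2$ beyond some count $n_0$. Consider $g_0=(1-\epsilon)g+\epsilon g_{\rm lin}$. Beyond $n_0$, convexity bounds its risk by $r-\epsilon r/2$. At the finitely many other counts, its risk is below $r$ for small $\epsilon>0$. Thus $\sup_n\mathcal R_n(g_0)<r$.

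Let $g_1(j)=g_0(j)$ for $j\le n_1$, and $g_1(j)=j/q$ otherwise. This leaves the risk unchanged for $n\le n_1$ and raises it by at most $\sqrt{p/(qn_1)}$ elsewhere. For large $n_1$, we obtain
$$
r_1:=\sup_n\mathcal R_n(g_1)<r.
$$
Being eventually linear, $g_1$ has a finite Lipschitz constant $G$. Choose $c$ with $r_1+6cG<r$.

Next we estimate $J_n$. Let $s_0$ be the median of $S$, and set
$$
\tilde J=\Bigl(\frac{\operatorname{med}_iY_i}{\tau s_0}\Bigr)^\beta.
$$
Condition on $J_n=j$. Put $\nu=\tau(j+c)^{1/\beta}$ and $V_i=Y_i/\nu$, so that $\tilde J=(j+c)(\operatorname{med}_iV_i/s_0)^\beta$.

As $\nu\to\infty$, the law of $V_i$ converges to that of $S$. By Hoeffding's inequality, $\operatorname{med}_iV_i\to s_0$ in probability as $\min\{K,\nu\}\to\infty$. Jensen's inequality gives $\mathbb EV_i^{\beta/2}\le m:=\mathbb ES^{\beta/2}$, and hence
$$
\Pr\bigl((\operatorname{med}_iV_i)^\beta>x\bigr)\le2^K(m/\sqrt x)^{K/2}\le(4m)^4x^{-2}
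$$
for $K\ge9$ and $x\ge16m^2$. This gives uniform integrability, so $\tilde J/(j+c)\to1$ in $L^1$.

Since $\nu\ge\tau c^{1/\beta}$, one choice of $K$ and $\tau$ gives $\mathbb E|\tilde J-(j+c)|\le c(j+c)$ for every $j$. Let $\hat J$ be the integer nearest to $\tilde J$. Rounding at most doubles the distance to $j$, so
$$
\mathbb E\bigl[|\hat J-j|\,\big|\,J_n=j\bigr]\le6c\max\{j,1\}.
$$
The decoder outputs $g_1(\hat J)$. Because $J_n\le n$, its expected error is at most $(r_1+6cG)\max\{n,1\}$. The protocol is accurate.

### 4.2 Divergence at all orders

For mutually absolutely continuous laws $P,Q$, put $\ell=\log(dP/dQ)$ and $M(\lambda)=\mathbb E_Qe^{\lambda\ell}$. The two divergences of order $\alpha$ are $\log M(\alpha)/(\alpha-1)$ and $\log M(1-\alpha)/(\alpha-1)$. So the pair has budget $\rho$ exactly when
$$
\log M(\lambda)\le\rho\,\lambda(\lambda-1)\qquad\text{for all }\lambda\notin[0,1].
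$$
Since $M(0)=M(1)=1$, the remainder formula for linear interpolation gives, for $\Lambda\ge1$,
$$
\log M(\lambda)\le M(\lambda)-1\le\tfrac12\lambda(\lambda-1)\,\mathbb E_Q\bigl[\ell^2e^{\Lambda|\ell|}\bigr]
\qquad\bigl(\lambda\in[-\Lambda,\Lambda]\setminus[0,1]\bigr). \tag{5}
$$

We now reduce the view to one number. Kanter's representation [10] states that $S$ is distributed as $(Z/E)^{(1-\beta)/\beta}$, where $E$ is standard exponential and $Z$ is an independent positive variable. Therefore
$$
(j+c)^{1/\beta}S_i\overset d=\Bigl(\frac{Z_i}{E_i/(j+c)^\kappa}\Bigr)^{(1-\beta)/\beta}.
$$
The sum $\Gamma=\sum_iE_i\sim\mathrm{Gamma}(K,1)$ is independent of the proportions $E_i/\Gamma$. By (2), the view is a randomized function, not depending on $n$, of
$$
W=\Gamma/(J_n+c)^\kappa.
$$
It suffices to bound the divergences between the laws $Q_n$ of $W$.

Put $A=\kappa K$ and $f_w(j)=(j+c)^Ae^{-w(j+c)^\kappa}$. The density of $Q_n$ is $w^{K-1}\,\mathbb Ef_w(J_n)/(K-1)!$. Thus the privacy loss is
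$$
\ell(w)=\log\frac{dQ_{n-1}}{dQ_n}(w)=\log\frac{\mathbb Ef_w(J_{n-1})}{\mathbb Ef_w(J_n)}.
$$

**Lemma 4.2 (Range and tail of the loss).** For $n\ge1$, we have $-A\log(1+1/c)\le\ell\le L$ and
$$
Q_n(\ell>s)\le\bigl(1+(1-\theta)^{-K}\bigr)e^{-bns}\qquad(s\ge0).
$$
For $n\ge2$, we also have $\ell\ge-2A/n$.

*Proof.* Conditioning on the last person gives
$$
\mathbb Ef_w(J_n)=p\,\mathbb Ef_w(J_{n-1})+q\,\mathbb Ef_w(J_{n-1}+1).
$$
Put $t_n(w)=\kappa(n+c)^{\kappa-1}w$. For $0\le j<n$,
$$
e^{-t_n(w)}\le f_w(j+1)/f_w(j)\le(1+1/c)^A.
$$
Consequently,
$$
-A\log(1+1/c)\le\ell(w)\le-\log\phi(t_n(w))\le L. \tag{6}
$$

On the event $J_n\ge\delta n$, we have $J_n+c\ge\delta(n+c)$. By (4), this gives $t_n(W)\le\theta\Gamma/(bJ_n)$. Together with (3), we obtain for $t\ge0$
$$
\Pr(t_n(W)>t)\le p^{bn}+\mathbb Ee^{\theta\Gamma-btJ_n}=p^{bn}+(1-\theta)^{-K}\phi(bt)^n.
$$
Now $p\le\phi(t)$, and $\phi(bt)\le\phi(t)^b$ by Jensen's inequality. For $s<L$, choose $t$ with $\phi(t)=e^{-s}$. By (6), $\ell>s$ implies $t_n(W)>t$, which proves the tail bound. For $s\ge L$, the event is empty.

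For the last claim, note that
$$
\frac{\Pr(J_{n-1}=j)}{\Pr(J_n=j)}=\frac{n-j}{np}.
$$
This ratio and $e^{-w(j+c)^\kappa}$ both decrease in $j$. They therefore have nonnegative covariance under the law proportional to $\Pr(J_n=j)(j+c)^A$. This says that
$$
e^{\ell(w)}\ge\frac{\mathbb E(J_{n-1}+c)^A}{\mathbb E(J_n+c)^A}.
$$
The $n$ leave-one-out versions of $J_n+c$ each have the law of $J_{n-1}+c$. Their average is at least $(1-1/n)(J_n+c)$. Since $A\ge1$, Jensen's inequality bounds the last ratio below by $(1-1/n)^A\ge e^{-2A/n}$. ∎

*Proof of the privacy claims in Theorem 4.1.* Let $\Lambda=b^2n$, and assume $\Lambda\ge2$. By Lemma 4.2, $Q_n(n|\ell|>x)=O(e^{-bx})$ uniformly in $n$. Since $b^2<b$, inequality (5) gives a constant $C_0$ such that
$$
\log M(\lambda)\le C_0n^{-2}\lambda(\lambda-1)\qquad\bigl(\lambda\in[-\Lambda,\Lambda]\setminus[0,1]\bigr).
$$
This covers both directions at all orders up to $b^2n$.

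For $\lambda<-\Lambda$, the bound $\ell\ge-2A/n$ gives
$$
\log M(\lambda)\le\frac{2A|\lambda|}n\le\frac{2A}{b^2n^2}\,\lambda(\lambda-1).
$$
For $\lambda>\Lambda$, use $\ell\le L$ and $4(\lambda-\Lambda)(\Lambda-1)\le(\lambda-1)^2$ to get
$$
\log M(\lambda)\le\log M(\Lambda)+(\lambda-\Lambda)L\le\Bigl(\frac{C_0}{n^2}+\frac L{4(\Lambda-1)}\Bigr)\lambda(\lambda-1).
$$
Thus the edge $n-1\leftrightarrow n$ costs at most $L/(4b^2n)+O(n^{-2})$. The finitely many remaining edges have finite cost by (6). Defining $v(n)$ as the supremum of the costs from edge $n$ onward makes $v$ nonincreasing and preserves the bound. ∎

### 4.3 The same rate with few messages

Stable reports are finite, but their expected length is infinite. They are needed in our construction only for the sharp coefficient.

**Proposition 4.3.** An accurate shuffle protocol with $O(r^{-2})$ expected identical tokens per report has $v(n)=O(r^{-2}n^{-1})$.

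*Proof.* Let $a=\lfloor4/r^2\rfloor+1$. The length of each report, and of the mask, is a sum of $a$ independent geometric variables with mass $2^{-y-1}$ at $y\ge0$. From the total $Y$, output $Y/a-1$. This estimate is unbiased with variance $2(n+1)/a$, so it is accurate.

Compare sums of $s+1$ and $s$ geometric variables. The likelihood ratio is $R=(s+Y)/(2s)\ge1/2$. Under the second law, $R$ averages $s$ independent, identically distributed subexponential variables of mean one. Also, $\ell=\log R$ satisfies $\ell^2\le4\min\{|R-1|,|R-1|^2\}$. Bernstein's inequality therefore gives $\Pr(|\ell|>x)\le2e^{-c_0sx^2}$ for an absolute $c_0>0$.

Apply (5) with $\Lambda=2\sqrt s$. For $|\lambda|>\Lambda$, the tail bound gives $\log M(\lambda)=O(1+\lambda^2/s)=O(\lambda(\lambda-1)/s)$. So this step has budget $O(1/s)$. The edge $n-1\leftrightarrow n$ is a chain of $a$ such steps with $s\ge na$, and has budget $O(a/n)$. ∎

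## 5. Protocol-independent lower bounds: silence, then dummies

Both shuffle lower bounds come from a statistic whose mean decays geometrically with the count.

**Lemma 5.1 (Geometric tests).** Let $F$ be a $[0,1]$-valued function of the view. Suppose $\mathbb E_mF=e^{-(m+s)L}$ for $m\in\{n-1,n\}$, where $L>0$ and $s\ge0$. Then, for all $\alpha>1$,
$$
D_\alpha(P_{n-1}\|P_n)\ge\frac{(\alpha-n-s)L}{\alpha-1},
\qquad\text{and}\qquad
v(n)\ge\frac L{4(n+s)}.
$$

*Proof.* Postprocess the view into a coin that lands heads with probability $F$. Keeping only the heads term in the divergence gives
$$
e^{(\alpha-1)D_\alpha(P_{n-1}\|P_n)}\ge(\mathbb E_{n-1}F)^\alpha(\mathbb E_nF)^{1-\alpha}=e^{(\alpha-n-s)L}.
$$
For the budget, take $\alpha=2(n+s)$ and use $\alpha(\alpha-1)\le\alpha^2$. ∎

**Theorem 5.2 (The cost of silence).** For every accurate shuffle protocol with budget $v$, there is a finite $s\ge0$ such that
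$$
v(n)\ge\frac{\log(1/p_\star(r))}{4(n+s)}\qquad(n\ge1).
$$

*Proof.* Let $p$ be the probability that a report is empty. Let $k_0$ be the smallest mask size of positive probability, and let $w_0$ be that probability. At count $n$, the view has exactly $k_0$ messages with probability $w_0p^n$. Since $v(1)$ is finite, $p>0$.

The number $J_n$ of nonempty reports is $\mathrm{Bin}(n,1-p)$. Given $J_n=j$, the law of the view does not depend on $n$. Define $g(j)=\mathbb E[\hat x\mid J_n=j]$ for every $j$ that can occur; accuracy makes this finite. Jensen's inequality gives
$$
\mathbb E|g(J_n)-n|\le\mathbb E_n|\hat x-n|<r\max\{n,1\}.
$$
So $p$ is tolerable, and $p\le p_\star(r)<1$.

Apply Lemma 5.1 to the indicator that the view has $k_0$ messages, with $L=\log(1/p)$ and $s=\log(1/w_0)/L$. ∎

A large mask increases the offset $s$. The next bound limits how long this can delay the $1/n$ regime.

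**Proposition 5.3 (Dummy traffic).** Let $r\le1/4$. If a shuffle protocol is accurate at counts zero and one and $\mathbb E|B|=\mu$, then
$$
v(n)\ge\frac{\log2}{4(n+2\mu)}.
$$

*Proof.* At count one, the report is empty with some probability $p$. The view then has the count-zero law, so the conditional expected error exceeds $1-r$. Hence $p<r/(1-r)\le1/3$.

The continuous function $z\mapsto\mathbb Ez^{|X|}$ is therefore at most $1/2$ at $z=1/4$, and it equals one at $z=1$. Choose $z\in[1/4,1)$ where it equals $1/2$. Let $F$ be $z$ raised to the number of messages in the view. Then $\mathbb E_nF=2^{-n}\,\mathbb Ez^{|B|}$, and Jensen's inequality gives $\mathbb Ez^{|B|}\ge4^{-\mu}$. Lemma 5.1 applies with $L=\log2$ and some $s\le2\mu$. ∎

## 6. The remaining questions

| Aggregator | Optimal rate | Leading coefficient |
|---|---|---|
| Curator, bounds from [2] | $n^{-2}$ | between $\pi/(4e^2r^2)$ and $1/(\pi r^2)$ as $r\downarrow0$ |
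| Summation | $n^{-2}$ | in the same interval |
| Shuffling | $n^{-1}$ | $\frac14\log(1/p_\star(r))$ for every $0<r<1$ |

*Table 2. Rates and coefficients. The summation lower bound is inherited from [2], since a curator can simulate any protocol.*

**The shuffle transition occurs at Rényi order $n$.** Fix $0<\eta<1$. Theorem 4.1 gives a protocol with divergence $O(1/n)$ at order $(1-\eta)n$. At order $(1+\eta)n$, the test in Theorem 5.2 forces divergence at least $\frac{\eta}{1+\eta}\log(1/p_\star(r))-o(1)$. Letting $\alpha\to\infty$ in Lemma 5.1 shows that the pure privacy loss is at least $\log(1/p_\star(r))$ at every count.

**Summation does not match a curator at every accuracy.** The curator's coefficient tends to zero as $r\uparrow1$ [2, Section 5.1]. Summation has a floor. The argument is an elementary case of known lower bounds on differences of consecutive operator powers [19].

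**Proposition 6.1.** For every $0<r<1$, every accurate summation protocol in $\mathbb R^d$ has $\liminf_n n^2v(n)\ge1/(2e^2)$.

*Proof.* By accuracy, some coordinate of the report is not almost surely zero. Let $\varphi$ and $\psi$ be the characteristic functions of that coordinate of the report and the mask. For large $n$, let $t_n$ be the least positive solution of $|1-\varphi(t)|=1/n$. It exists and tends to zero, because $\varphi$ is not identically one near zero. Then
$$
2\,d_{\rm TV}(P_{n-1},P_n)\ge|\psi(t_n)|\,|\varphi(t_n)|^{n-1}|1-\varphi(t_n)|\ge\frac{1-o(1)}{en}.
$$
Pinsker's inequality and $D_{\rm KL}(P_{n-1}\|P_n)\le v(n)$ finish the proof. ∎

**Two quantities are not determined here.** We do not know whether summation and a curator have the same optimal coefficient as $r\downarrow0$. We also prove no upper bound matching the quadratic dummy-traffic requirement of Proposition 5.3.

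## 7. Conclusion

Inverse-square privacy for larger groups does not require anyone to hold the count. Cauchy shares accumulate noise at the right scale by themselves, and a secure sum of constantly many of them per person approaches the small-error coefficient of the shifted-log mechanism.

A shuffler cannot achieve this rate. Its optimal budget decays as $1/n$, and the leading coefficient is exactly $\frac14\log(1/p_\star(r))$, set by how often the accuracy requirement lets a person stay silent.
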